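\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,mathptmx,geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lp}{\mathrm{Lip}_1(c)}
\newcommand{\RL}{R_{\mathrm{Lip}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Av}{\mathbb{E}}

\title{Optimal Randomized Strategic Classifiers\\ for Every Price of Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\sloppy

\begin{abstract}
We study randomized classification of individuals who can pay to change their features. The objective is accuracy minus $\beta$ times the effort spent by qualified individuals. Braverman and Garg proved that for $\beta\ge1$ some optimal classifier is Lipschitz with respect to the manipulation cost, so that nobody manipulates, and noted that this fails for $\beta<1$. We extend their theorem to every $\beta\ge0$ and every sub-additive cost on a finite feature space. We obtain the following.
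\begin{itemize}
\item An exact characterization of the optimum. It suffices to start from a Lipschitz classifier and lower it at some features whose probability $h$ of being qualified satisfies $(2-\beta)h>1$. Nobody else manipulates.
\item A tight guarantee. For $0<\beta<1$, the best Lipschitz classifier has at most $1/\beta$ times the optimal regret. Achieving any smaller constant factor, with any classifier, is NP-hard, even for Euclidean costs. For $\beta=0$ and general sub-additive costs, it is NP-hard to tell accuracy $1-\epsilon$ from accuracy $1/2+\epsilon$.
\item Additive approximation schemes in low dimension, for every $\beta$. They cover all the one-dimensional costs of Braverman and Garg, and $\ell_p$ costs in any fixed dimension.
\item The complexity of the exact one-dimensional problem. It is polynomial for $\beta=0$ and for $\beta\ge1$, and NP-hard for every rational $\beta$ in between.
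\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

People who know how they will be judged prepare for the judgment. When a college announces a cutoff on an entrance test, applicants just below it buy coaching. The college responds with a higher cutoff, and then even the applicants it always wanted must buy coaching. Strategic classification \cite{BS11,HMPW16} models this as a game: a Jury commits to a classifier, and each contestant decides whether a better feature is worth its cost.

Braverman and Garg \cite{BG20} allowed the Jury to randomize, and scored a classifier by its \emph{efficiency}, which is accuracy minus the effort of the qualified contestants. Their main theorem concerns one-dimensional sub-additive costs, which they call \emph{simple}. It says that efficiency is maximized by a \emph{Lipschitz} classifier, one whose acceptance probability never rises by more than the cost of the move. No contestant manipulates such a classifier, and the best one can be found by linear programming.

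That theorem depends on the exchange rate between effort and accuracy. If effort has weight $\beta$, the theorem holds for $\beta\ge1$ and is false for $\beta<1$, as \cite{BG20} point out. The missing range is a natural one. It contains the Jury who cares only about accuracy ($\beta=0$), and every Jury who counts only part of the contestants' expenses. What does an optimal classifier look like for such a Jury? How much does she lose by staying Lipschitz, and can she find anything better?

\subsection{Our contributions}
We answer these questions for all sub-additive costs on finite feature spaces, with no assumption of order or symmetry. Let $h(x)$ be the probability that a contestant with feature $x$ is qualified.

\subsubsection{A characterization for every weight}
The Jury can make a contestant move by lowering the acceptance probability at his own feature. We show that this is the only useful departure from a Lipschitz classifier, and we identify the contestants for whom it can help.

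\begin{theorem*}[Informal statement of Theorem \ref{thm:charac}]
For every $\beta\ge0$, the optimal efficiency is the supremum of an explicit function of a Lipschitz classifier and a set of destinations. It is approached by classifiers under which only contestants with $(2-\beta)h(x)>1$ move.
\end{theorem*}

There are no such contestants when $\beta\ge\beta_0:=2-1/\max_x h(x)$. Since $\beta_0\le1$, this contains the theorem of \cite{BG20}.

\subsubsection{Obstacles to beating a Lipschitz classifier}
The \emph{regret} of a classifier is the best accuracy available without manipulation, minus the efficiency of the classifier. Below $\beta_0$, Lipschitz classifiers need not minimize regret. However, their worst-case guarantee is the best that can be had in polynomial time.

\begin{theorem*}[Informal statement of Theorems \ref{thm:ratio} and \ref{thm:hard}]
For $0<\beta<\beta_0$, the best Lipschitz classifier has at most $\beta_0/\beta$ times the optimal regret. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm achieves a smaller constant factor, and for $\beta=0$ none achieves any constant factor. This is so even when costs are Euclidean distances.
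\end{theorem*}

\subsubsection{Low-dimensional features}
The hard instances above have many dimensions. In few dimensions the characterization leads to algorithms.

\begin{theorem*}[Informal statement of Theorems \ref{thm:ptas}, \ref{thm:zero} and \ref{thm:line}]
For simple costs, and for $\ell_p$ costs in fixed dimension, efficiency within any fixed $\epsilon>0$ of the optimum can be achieved in polynomial time, for every $\beta$. For simple costs, the exact optimum can be computed in polynomial time when $\beta=0$ or $\beta\ge1$, and is NP-hard to compute for every rational $\beta\in(0,1)$.
\end{theorem*}

\subsection{Related Work}
The closest work is \cite{BG20}. We use its model, its Lipschitz envelope, and a version of its three-feature example. Its proof does not use the order on the features, so the case $\beta\ge1$ should be credited to it in every dimension. The link between Lipschitz conditions and deterrence in metric spaces also appears in \cite{WCL22}. Conditions under which truthful mechanisms suffice despite reporting costs are given in \cite{KC16}. The trade-off between accuracy and the burden on qualified individuals was raised in \cite{MMDH19}, and \cite{GG25} gives conditions under which a mixture of classifiers is more accurate than any single one in a class.

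Perez-Richet and Skreta \cite{PS22} characterize optimal tests for a one-dimensional state when effort has no weight in the objective. In their tests, good types falsify up to a raised standard, and bad types are approved just often enough to be deterred. This idea of \emph{productive falsification} underlies our constructions, and Theorem \ref{thm:zero} is a finite counterpart of their result for the response rule of \cite{BG20}. They treat concave and quadratic costs in \cite{PS24}. Li and Qiu \cite{LQ26} optimize a weighted sum of matching efficiency and agents' utilities, for competing agents with one-dimensional types and linear costs. Our results concern arbitrary sub-additive costs, for which intermediate weights turn out to be intractable even in one dimension.

On the computational side, \cite[Theorem 4.1]{HMPW16} shows that for metric costs the best \emph{deterministic} accuracy is NP-hard to approximate to inverse-polynomial additive error, and \cite{ACPSY26} shows that finding a local optimum is PLS-hard. Hardness for deterministic classifiers does not automatically pass to randomized ones, for which the case $\beta\ge1$ is a linear program. NP-hardness is also known for mechanism design with signaling costs \cite{KC15}, and for randomized policies when moving changes one's qualification \cite{TTKSSG24}. To our knowledge, no tight approximation threshold was known for randomized strategic classification. Our reductions start from a covering problem whose hardness is essentially that of agnostically learning disjunctions \cite{FGKP09}.

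\subsection{Organization}
Section \ref{sec:model} sets up the model. Section \ref{sec:charac} proves the characterization and the guarantee for Lipschitz classifiers. Section \ref{sec:hard} proves the matching hardness. Section \ref{sec:low} treats low dimension.

\section{Preliminaries}\label{sec:model}
The feature space $\X$ is finite. We write $t^+=\max\{t,0\}$, and $\Av_P$ for the uniform average over a set $P$. An instance lists all probabilities and costs explicitly. Running times count arithmetic operations on these numbers, and all our reductions produce rational instances.

\subsection{The Model}
Features are drawn from a distribution $\pi$, and $h:\X\to[0,1]$ is the qualification function. Moving from $x$ to $y$ costs $c(x,y)\ge0$ and does not affect qualification. Throughout, $c$ is \emph{sub-additive}:
\[c(x,x)=0,\qquad c(x,z)\le c(x,y)+c(y,z).\]
We call $c$ \emph{simple} if, in addition, $\X$ is linearly ordered, $h$ is nondecreasing, and $c(x,y)=0$ for $y\le x$. A simple cost is nonincreasing in its first argument and nondecreasing in its second.

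The Jury commits to a classifier $f:\X\to[0,1]$. A feature $y$ is \emph{profitable} for $x$ if $f(y)-c(x,y)>f(x)$. In particular, a move of cost at least $1$ is never profitable. As in \cite{BG20}, the response $\Delta_f(x)$ is a profitable feature with the largest value of $f$, ties being broken by a fixed order. If no feature is profitable, then $\Delta_f(x)=x$ and we say that $x$ \emph{stays}. We write $a(x)=f(\Delta_f(x))$ for the resulting acceptance probability.

For $\beta\ge0$, the efficiency of $f$ is
\begin{equation}\label{eq:eff}
E_\beta(f)=\sum_x\pi(x)\Big[h(x)\big(a(x)-\beta c(x,\Delta_f(x))\big)+(1-h(x))(1-a(x))\Big].
\end{equation}
So $E_0$ is accuracy and $E_1$ is the efficiency of \cite{BG20}. Let $E^*_\beta=\sup_fE_\beta(f)$. The best accuracy without manipulation is $B=\sum_x\pi(x)\max\{h(x),1-h(x)\}$. The regret of $f$ is $R_\beta(f)=B-E_\beta(f)\ge0$, and $R^*_\beta=B-E^*_\beta$.

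Let $\eta=\max_xh(x)$. We assume $\eta>1/2$, since otherwise rejecting everyone has no regret. Define
\[\beta_0=2-1/\eta,\qquad \rho=\min\{1,\beta/\beta_0\},\qquad H_\beta=\{x:(2-\beta)h(x)>1\}.\]
The set $H_\beta$ is empty exactly when $\beta\ge\beta_0$.

\emph{Remark}: For $\beta\le1$ the bracket in \eqref{eq:eff} is a convex combination of two numbers in $[0,1]$, because $c(x,\Delta_f(x))\le a(x)$. Changing $h$ by at most $\xi$ therefore changes each $E_\beta(f)$ by at most $\xi$. The definition of simple costs in \cite{BG20} also makes moves between equally qualified features free. Our algorithms cover that narrower class, and our one-dimensional lower bounds transfer to it by perturbing $h$ to be strictly increasing.

\medskip
Let $\Lp$ be the set of classifiers $g$ with $g(y)-g(x)\le c(x,y)$ for all $x,y$. Everyone stays under such a $g$, so its regret does not depend on $\beta$. The least regret in $\Lp$, denoted $\RL$, is the value of a linear program. The \emph{envelope} of $f$ is
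\[\hat f(x)=\max_y\{f(y)-c(x,y)\}.\]
The first two parts of the next claim are essentially in \cite{BG20}.

\begin{claim}\label{cl:env}
Let $f$ be a classifier.
\begin{enumerate}
\item[(a)] $f\le\hat f$ and $\hat f\in\Lp$. If $g\in\Lp$ and $f\le g+\epsilon$, then $\hat f\le g+\epsilon$.
\item[(b)] $x$ stays if and only if $f(x)=\hat f(x)$. Moreover, $a(x)\ge\hat f(x)$ for all $x$.
\item[(c)] For every $x$, the feature $\Delta_f(x)$ stays.
\end{enumerate}
\end{claim}
\begin{proof}
(a) Taking $y=x$ gives $f\le\hat f$, and clearly $\hat f\le1$. Sub-additivity gives $f(z)-c(y,z)\le f(z)-c(x,z)+c(x,y)$. Maximizing over $z$ gives $\hat f(y)\le\hat f(x)+c(x,y)$. If $f\le g+\epsilon$, then $f(y)-c(x,y)\le g(y)-c(x,y)+\epsilon\le g(x)+\epsilon$.

(b) The first statement restates the definition. If $x$ does not stay, a maximizer $y$ in $\hat f(x)$ is profitable, so $a(x)\ge f(y)\ge\hat f(x)$.

(c) Let $y=\Delta_f(x)\ne x$, and suppose $z$ is profitable for $y$. Then $f(z)>f(y)$, and $f(z)-c(x,z)>f(y)-c(x,y)>f(x)$ by sub-additivity. So $x$ would have preferred $z$ to $y$.
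\end{proof}

\section{Only the Highly Qualified Need to Move}\label{sec:charac}

We begin with an example of useful manipulation. Call $w(x)=\pi(x)|2h(x)-1|$ the \emph{weight} of $x$. If $\beta\le\beta_0$ and $h$ takes only the values $0$ and $\eta$, then $\beta\eta=\rho(2\eta-1)$, and so
\begin{equation}\label{eq:regret}
R_\beta(f)=\sum_{h(x)=0}w(x)\,a(x)+\sum_{h(x)=\eta}w(x)\big[1-a(x)+\rho\, c(x,\Delta_f(x))\big].
\end{equation}
Giving total weight $\beta_0/2$ to each of the two classes makes $\pi$ a probability distribution.

Let $\X=\{1,2,3\}$, with $h=(0,\eta,\eta)$ and $w=(r,r,0)$, where $r=\beta_0/2$. Let $c(1,3)=c(2,3)=1-\delta$ for a small $\delta>0$, and let all other moves be free. A Lipschitz classifier treats $1$ and $2$ alike, so $\RL=r$. Under $f=(\delta,0,1)$, contestant $1$ stays and contestant $2$ moves to $3$. Hence $R_\beta(f)\le(\rho+\delta)r$.

This $f$ arises from the Lipschitz classifier $(\delta,\delta,1)$ by lowering it at a highly qualified feature. We now show that the Jury never needs anything else.

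\subsection{Characterization of the Optimum for Every Weight}
Define
\begin{align}
v^f_x(y)&=(2h(x)-1)f(y)-\beta h(x)c(x,y)\nonumber\\
&=\big((2-\beta)h(x)-1\big)\cdot f(y)+\beta h(x)\cdot\big(f(y)-c(x,y)\big).\label{eq:split}
\end{align}
Then $E_\beta(f)=\sum_x\pi(x)[1-h(x)+v_x^f(\Delta_f(x))]$. The first coefficient in \eqref{eq:split} is positive exactly on $H_\beta$, and the second is never negative.

A \emph{plan} is a pair $(g,S)$ with $g\in\Lp$ and $S\subseteq\X$. The \emph{options} of $x$ in the plan are
\[A(x)=\begin{cases}\{x\}\cup\{y\in S: g(y)>c(x,y)\}&\text{if }x\in H_\beta\setminus S,\\ \{x\}&\text{otherwise.}\end{cases}\]
The value of the plan is what the Jury would get if she could choose each contestant's option for him:
\[V_\beta(g,S)=\sum_x\pi(x)\Big[1-h(x)+\max_{y\in A(x)}v_x^g(y)\Big].\]

\begin{theorem}\label{thm:charac}
For every $\beta\ge0$, every $\pi$ and $h$, and every sub-additive cost $c$,
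\[E^*_\beta=\sup_{g\in\Lp,\ S\subseteq\X}V_\beta(g,S).\]
More precisely:
\begin{enumerate}
\item If $S$ is the set of features that stay under a classifier $f$, then $V_\beta(\hat f,S)\ge E_\beta(f)$.
\item From any plan $(g,S)$ one can compute in polynomial time a classifier $f\le g$ with $E_\beta(f)\ge V_\beta(g,S)$, such that every $x\notin H_\beta$ has $f(x)=g(x)$ and stays.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, let $g=\hat f$, fix $x$, and let $y=\Delta_f(x)$. By Claim \ref{cl:env}, $y\in S$ and $f(y)=g(y)$. So $v^f_x(y)=v^g_x(y)$, and it suffices to find an option of $x$ worth at least $v_x^g(y)$.

If $y=x$ we are done. Otherwise $x\notin S$ and $g(y)-c(x,y)>f(x)\ge0$. If $x\in H_\beta$, then $y$ is itself an option. Suppose $x\notin H_\beta$. We have $g(y)\ge g(x)$ by Claim \ref{cl:env}(b), and $g(y)-c(x,y)\le g(x)$ because $g$ is Lipschitz. The first coefficient in \eqref{eq:split} is at most $0$, so $v^g_x(y)\le v^g_x(x)$.

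For the second part, we must steer the contestants without disturbing one another. Let $Y\subseteq H_\beta\setminus S$ be the set of those $x$ for which $x$ is not a best option. For $x\in Y$, choose a best option $y_x\in S$ and put
\[u_x=g(y_x)-c(x,y_x)\in(0,g(x)].\]
Let $f(x)$ be the largest number strictly below $u_x$ in the finite set $\{0\}\cup\{g(y)-c(x,y):y\in\X\}$. Outside $Y$, let $f=g$.

Then $0\le f\le g$, so $\hat f\le g$, and every feature outside $Y$ stays. Every $x\in Y$ moves, because $y_x\notin Y$ and hence $y_x$ is profitable. Fix $x\in Y$ and let $y=\Delta_f(x)$. By Claim \ref{cl:env}(c), $y$ stays, so $y\notin Y$ and $f(y)=g(y)$. The response rule gives
\[g(y)\ge g(y_x).\]
Since $y$ is profitable, $g(y)-c(x,y)>f(x)$. By the choice of $f(x)$, this forces
\[g(y)-c(x,y)\ge u_x=g(y_x)-c(x,y_x).\]
Both coefficients in \eqref{eq:split} are nonnegative at $x$, so $v^f_x(y)\ge v^g_x(y_x)$. Summing over all contestants gives $E_\beta(f)\ge V_\beta(g,S)$.
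\end{proof}

In words, \emph{the Jury may treat everyone outside $H_\beta$ as truthful, and may act as if she could assign the others to any destination they can afford.}

\subsection{What a Lipschitz Classifier Loses}

\begin{theorem}\label{thm:ratio}
For every $\beta\ge0$, every sub-additive cost and every classifier $f$, we have $\rho\, R_\beta(\hat f)\le R_\beta(f)$. Hence
\[\rho\,\RL\le R^*_\beta\le\RL,\]
and a Lipschitz classifier is optimal whenever $\beta\ge\beta_0$. For each $\eta$ and $\beta$ the constant $\rho$ is best possible, even for simple costs.
\end{theorem}
\begin{proof}
If $\beta\ge\beta_0$, then $H_\beta$ is empty and $V_\beta(\hat f,S)=E_\beta(\hat f)$. The first part of Theorem \ref{thm:charac} then gives the inequality. If $\beta<\beta_0$, we use that regret is affine in $\beta$:
\[R_\beta(f)=(1-\rho)R_0(f)+\rho R_{\beta_0}(f)\ge\rho R_{\beta_0}(\hat f)=\rho R_\beta(\hat f).\]
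Tightness is trivial for $\rho=1$. For $\rho<1$, let $\delta\to0$ in the example above.
\end{proof}

\emph{Remark}: The inequality $\rho R_\beta(\hat f)\le R_\beta(f)$ was proved one contestant at a time. It therefore holds on infinite feature spaces too, with a supremum in the envelope, whenever the responses and the integrals are defined.

\emph{Remark}: Sub-additivity cannot be dropped for any $\beta$. Suppose $c(x,y)+c(y,z)<t:=\min\{1,c(x,z)\}$. Put half the population at $x$ with $h(x)=0$, and half at $z$ with $h(z)=1$. Accepting $z$ with probability $t$ and rejecting all else has efficiency $(1+t)/2$. A Lipschitz classifier has efficiency at most $(1+c(x,y)+c(y,z))/2$.

\section{Can a Polynomial-Time Jury Beat the Lipschitz Guarantee?}\label{sec:hard}

In the example of Section \ref{sec:charac} there was one useful destination. When there are many, the Jury must choose a set of them that serves the qualified without being cheap for the unqualified. This choice is hard enough to cancel the entire gain.

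\begin{theorem}\label{thm:hard}
Fix rationals $\eta\in(1/2,1]$, $\beta\in[0,\beta_0)$ and $0<\epsilon<(1-\rho)/2$. For each class of costs below there is a constant $r>0$ such that, among instances with $\max h=\eta$ and $(1-\epsilon)r\le\RL\le r$, it is NP-hard to distinguish
\[R^*_\beta\le(\rho+\epsilon)r\qquad\text{from}\qquad R^*_\beta\ge(1-\epsilon)r.\]
\begin{enumerate}
\item Sub-additive costs. Here one can take $r=\beta_0/2$.
\item Costs that are the pairwise distances of a finite set in Euclidean space.
\end{enumerate}
\end{theorem}

The regret of a given classifier is easy to compute. So, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm achieves a constant factor below $1/\rho$. For $\eta=1$, the first part says that efficiency $1-\beta/2-\epsilon$ is hard to tell from efficiency $1/2+\epsilon$. A coin toss already has efficiency $1/2$.

\subsection{A Covering Problem}
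We use the hardness of bounded-degree Label Cover \cite{ALMSS98,Raz98,Fei98}, in the following form. An instance is a bipartite graph with a nonempty relation $\Phi_e\subseteq\Sigma^2$ on each edge $e$. A labeling of the vertices by $\Sigma$ satisfies $e$ if the labels of its endpoints form a pair in $\Phi_e$. \emph{For every $s>0$ there are an alphabet $\Sigma$ and a degree bound for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than an $s$ fraction.}

A \emph{covering instance} consists of disjoint nonempty sets $P,N,F$ and a bipartite graph between $P\cup N$ and $F$. We write $x\sim y$ for adjacency. For $T\subseteq F$, let $\mu_P(T)$ and $\mu_N(T)$ be the fractions of $P$ and of $N$ that have a neighbor in $T$. Given $\delta$ and $\Lambda$, the instance is
\begin{itemize}
\item a \emph{yes-instance} if some $T$ has $\mu_P(T)=1$ and $\Lambda\mu_N(T)\le\delta$;
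\item a \emph{no-instance} if every $T$ has $\mu_P(T)\le\Lambda\mu_N(T)+\delta$.
\end{itemize}
Part (a) below is a form of the hardness of agnostically learning disjunctions \cite{FGKP09}. We also need bounded degrees, so we include a proof. It uses the standard random decoding of label sets.

\begin{proposition}\label{prop:cover}
Let $\delta=1/k$ for an integer $k\ge3$. Distinguishing yes-instances from no-instances is NP-hard (a) for $\Lambda=1$, and (b) for some constant $\Lambda$, on graphs whose degrees are at most some constant $D$.
\end{proposition}
\begin{proof}
Take Label Cover with $s=1/(8k^7)$. Add unused labels so that $\Lambda=|\Sigma|/k$ is an integer. Let $P$ be the set of edges. Let $N$ be the set of triples $(e,u,\alpha)$ with $u$ an endpoint of $e$ and $\alpha\in\Sigma$. Let $F$ be the set of triples $(e,\alpha,\alpha')$ with $(\alpha,\alpha')\in\Phi_e$. For $e=(u,u')$, join $(e,\alpha,\alpha')\in F$ to $e\in P$ and to all elements of $N$ of the form $(\cdot,u,\alpha)$ or $(\cdot,u',\alpha')$. All degrees are bounded by a constant.

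A labeling that satisfies every edge selects one element of $F$ per edge. The selected set $T$ has $\mu_P(T)=1$ and $\Lambda\mu_N(T)=\Lambda/|\Sigma|=\delta$.

Suppose instead that no labeling satisfies more than an $s$ fraction. We show that for every $T$,
\begin{equation}\label{eq:dich}
\Lambda\mu_N(T)\le k\quad\Longrightarrow\quad\mu_P(T)\le\delta.
\end{equation}
Let $L(u)$ be the set of labels that elements of $T$ assign to $u$. The average of $|L(u)|+|L(u')|$ over the edges $(u,u')$ is $2|\Sigma|\mu_N(T)\le2k^2$. So this sum exceeds $4k^3$ on at most a $\delta/2$ fraction of the edges, and $|L(u)||L(u')|\le4k^6$ on the rest. Label each $u$ independently and uniformly from $L(u)$, or arbitrarily if $L(u)$ is empty. The expected fraction of satisfied edges is at least $(\mu_P(T)-\delta/2)/(4k^6)$. It is also at most $s$, which proves \eqref{eq:dich}. So we have a no-instance, and (b) follows.

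For (a), replace $N$ by the set of $\Lambda$-tuples from $N$, joining a tuple to $y$ if one of its entries is joined to $y$. The covered fraction $\mu=\mu_N(T)$ becomes $1-(1-\mu)^\Lambda$, which lies in $[1-e^{-\Lambda\mu},\Lambda\mu]$. For the set selected by a satisfying labeling, this is at most $\delta$. In the other case, \eqref{eq:dich} shows that it is at least $1-e^{-k}\ge1-\delta$ whenever $\mu_P(T)>\delta$.
\end{proof}

A randomized classifier can choose destinations fractionally. The next claim shows that this does not help.

\begin{claim}\label{cl:layer}
Take a no-instance with $\Lambda=1$, reals $\theta_0\le\theta_1$, and a function $t:F\to(-\infty,\theta_1]$. Let $M(x)=\max(\{\theta_0\}\cup\{t(y):y\sim x\})$. Then $\Av_PM-\Av_NM\le\delta(\theta_1-\theta_0)$.
\end{claim}
\begin{proof}
Let $T_\theta=\{y:t(y)>\theta\}$. For $\theta\ge\theta_0$, we have $M(x)>\theta$ exactly when $x$ has a neighbor in $T_\theta$. So the difference equals $\int_{\theta_0}^{\theta_1}(\mu_P(T_\theta)-\mu_N(T_\theta))\,d\theta$, and the integrand is at most $\delta$.
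\end{proof}

\subsection{From Covering to Classification}
\begin{proof}[Proof of Theorem \ref{thm:hard}]
Fix $\delta=1/k\le\epsilon/2$. In both reductions, $h=\eta$ on $P$ and $h=0$ elsewhere, and $F$ has weight $0$. The letters $p,q,y$ denote elements of $P,N,F$ respectively. We compute regret by \eqref{eq:regret}.

\medskip
\textbf{Sub-additive costs}: Start from Proposition \ref{prop:cover}(a), and let $\X=P\cup N\cup F$. Spread weight $r=\beta_0/2$ uniformly over each of $P$ and $N$. Set
\[c(q,p)=0,\qquad c(q,y)=\begin{cases}0&\text{if }q\sim y,\\1-\delta&\text{otherwise,}\end{cases}\qquad c(p,y)=1-\delta\ \text{ if }p\sim y.\]
Every other move between distinct features costs $1$. The only two consecutive moves that both cost less than $1$ have the form $q\to p\to y$, with total cost $1-\delta\ge c(q,y)$. So $c$ is sub-additive. A Lipschitz $g$ has $g(p)\le g(q)$ for all $p,q$, so its regret is at least $r$. Constant classifiers attain this, so $\RL=r$.

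In a yes-instance with witness $T$, let $f=1$ on $T$ and on its neighbors in $N$. Let $f=\delta$ on the rest of $N$, and $f=0$ elsewhere. Everyone in $N$ stays, and everyone in $P$ moves to $T$. Thus $R_\beta(f)\le(\rho+2\delta)r$.

In a no-instance, let $f$ be any classifier. Apply Claim \ref{cl:layer} with $t=f|_F$, $\theta_0=\max_{p}f(p)$ and $\theta_1=1$. Each $p$ stays or moves to a neighbor, so $a(p)\le M(p)$. Each $q$ reaches its neighbors and all of $P$ for free, so $a(q)\ge\hat f(q)\ge M(q)$. Hence
\[R_\beta(f)\ge r\,(1-\Av_PM+\Av_NM)\ge(1-\delta)r.\]

\medskip
\textbf{Euclidean costs}: Start from Proposition \ref{prop:cover}(b), and put $\tau=1/(4D)$ and $\zeta=\tau\delta$. Give each $p\in P$ an unqualified twin $p'$. Let $P'$ be the set of twins, and let $\X=P\cup P'\cup N\cup F$. Define a symmetric cost by
\[c(p,p')=\zeta,\qquad c(p,y)=c(p',y)=1-\zeta\ \text{ if }p\sim y,\qquad c(q,y)=1-\tau\ \text{ if }q\sim y.\]
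All other pairs of distinct features have cost $1$. Spread weights $r$, $r$ and $r\Lambda/\tau$ uniformly over $P$, $P'$ and $N$ respectively. The constant $r=\big(\frac1{2\eta-1}+1+\frac\Lambda\tau\big)^{-1}$ makes $\pi$ a probability distribution.

We first check that $c$ is Euclidean. Define a symmetric matrix $G$ indexed by $P\cup N\cup F$. Its diagonal is $1/2-\zeta^2/4$ on $P$ and $1/2$ elsewhere, and $G_{xz}=(1-c(x,z)^2)/2$ for $x\ne z$. Each row has at most $D$ nonzero off-diagonal entries, all in $[0,\tau]$, so they sum to at most $1/4$. Hence $G$ is diagonally dominant, and is the Gram matrix of some vectors $\mathbf{v}_x$. Place each $x\in N\cup F$ at $\mathbf{v}_x$. Place $p$ and $p'$ at $\mathbf{v}_p\pm(\zeta/2)\mathbf{e}_p$, where the $\mathbf{e}_p$ are new orthonormal directions. Twins are at distance $\zeta$. Every point has squared norm $1/2$, and any two distinct points $x,z$ that are not twins have inner product $(1-c(x,z)^2)/2$. So their distance is $c(x,z)$.

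A Lipschitz $g$ has $g(p)-g(p')\le\zeta$, and rejecting everyone has regret $r$. So $(1-\zeta)r\le\RL\le r$.

In a yes-instance with witness $T$, let $f=1$ on $T$, $f=\zeta$ on $P'$, $f=\tau$ on the neighbors of $T$ in $N$, and $f=0$ elsewhere. Everyone in $P'\cup N$ stays, and everyone in $P$ moves to $T$. Thus
\[R_\beta(f)\le r\big(\rho+\zeta+\Lambda\mu_N(T)\big)\le(\rho+2\delta)r.\]

In a no-instance, let $f$ be any classifier, and let $T=\{y\in F:f(y)>1-\zeta\}$. If $p$ has no neighbor in $T$, then $\Delta_f(p)\in\{p,p'\}$. In that case $a(p')\ge\hat f(p')\ge a(p)-\zeta$, so $1-a(p)+a(p')\ge1-\delta$. If $q$ has a neighbor in $T$, then $a(q)\ge\hat f(q)\ge\tau-\zeta=(1-\delta)\tau$. All terms of \eqref{eq:regret} are nonnegative, so
\[R_\beta(f)\ge(1-\delta)\,r\,\big(1-\mu_P(T)+\Lambda\mu_N(T)\big)\ge(1-\delta)^2r\ge(1-\epsilon)r.\qedhere\]
\end{proof}

In words, \emph{even when manipulation can reduce the regret by almost the full factor allowed by Theorem \ref{thm:ratio}, finding any fixed fraction of this improvement is NP-hard.}

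\emph{Remark}: Much of the literature assumes that a contestant picks the profitable feature maximizing $f(y)-c(x,y)$ rather than $f(y)$. Claim \ref{cl:env} holds under that rule too, and hence so do the first part of Theorem \ref{thm:charac} and the inequalities of Theorem \ref{thm:ratio}. Theorem \ref{thm:hard} also holds. The analysis of no-instances uses only Claim \ref{cl:env} and the fact that moves are profitable, and in yes-instances every profitable move from $P$ leads to $T$. The second part of Theorem \ref{thm:charac} and the next section use the rule of \cite{BG20}.

\section{Low Dimension Lets the Jury Approach the Optimum}\label{sec:low}

Rounding a classifier is dangerous, because a small change in $f$ can cause a large change in the responses. Plans are more stable, and in low dimension a short list of plans contains a nearly optimal one.

\begin{theorem}\label{thm:ptas}
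For every $\beta\ge0$ and $\epsilon\in(0,1/2)$, a classifier $f$ with $E_\beta(f)\ge E^*_\beta-\epsilon$ can be computed
\begin{enumerate}
\item in time $|\X|^{O(1/\epsilon)}$, if $c$ is simple;
\item in time $|\X|^{(d/\epsilon)^{O(d)}}$, if $\X$ is a given subset of $\R^d$ and $c(x,y)=\|x-y\|_p$ for some $1\le p\le\infty$.
\end{enumerate}
\end{theorem}

Both parts rest on the following rounding step.

\begin{claim}\label{cl:round}
Let $(g,S)$ be a plan, and let $\ell:\X\to[0,1]$ satisfy $g\le\ell\le g+\gamma$. Let $S'\subseteq S\cup\{x:\ell(x)=1\}$. Suppose that for every $y\in S$ there is $y'\in S'$ with $\ell(y')\ge g(y)+c(y,y')$. Then $V_\beta(\hat\ell,S')\ge V_\beta(g,S)-\gamma$.
\end{claim}
\begin{proof}
By Claim \ref{cl:env}(a), $g\le\ell\le\hat\ell\le g+\gamma$. Fix $x$, and let $y$ be its best option in $(g,S)$. If $y=x$, the same option loses at most $\gamma$ in the new plan. Otherwise $x\in H_\beta\setminus S$ and $y\in S$. If $x\in S'$, then $\hat\ell(x)=1$, and the option $x$ has the largest possible value, $2h(x)-1$. If $x\notin S'$, then
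\[\hat\ell(y')\ge g(y),\qquad \hat\ell(y')-c(x,y')\ge g(y)+c(y,y')-c(x,y')\ge g(y)-c(x,y)>0.\]
So $y'$ is an option of $x$ in the new plan, and by \eqref{eq:split} it is worth at least $v^g_x(y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ptas}]
For $\beta\ge1$ we solve the linear program for $\RL$, so assume $\beta<1$. By Theorem \ref{thm:charac}, a nearly optimal plan yields a nearly optimal classifier.

Suppose $c$ is simple, and let $k=\lceil1/\epsilon\rceil$. In any plan $(g,S)$ the function $g$ is nondecreasing, and so is $\ell=\lceil kg\rceil/k$. Let $S'$ consist of the smallest element of $S$ in each level set of $\ell$ that meets $S$. Downward moves are free, so Claim \ref{cl:round} applies with $\gamma=1/k$. There are at most $(|\X|+1)^k$ nondecreasing functions into $\{0,1/k,\dots,1\}$, and at most $(|\X|+1)^{k+1}$ sets of size at most $k+1$. We evaluate $V_\beta(\hat\ell,S')$ for all such pairs and keep the best.

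For $\ell_p$ costs, let $k=\lceil4/\epsilon\rceil$ and $L=2dk$. Suppose first that $\X$ lies in a cube of side $L$. Cut it into $K=(Ldk)^d$ cells of side $1/(dk)$, each of diameter at most $1/k$. Given a plan $(g,S)$, let $\ell$ take the constant value
\[\min\Big\{1,\ \frac{1+\lceil k\max_Qg\rceil}{k}\Big\}\]
on the set $Q$ of features in each nonempty cell. Then $g\le\ell\le g+3/k$. Let $S'$ consist of all features with $\ell=1$, together with one element of $S$ from each remaining cell that meets $S$. Claim \ref{cl:round} applies with $\gamma=3/k$: take $y'=y$ if $\ell(y)=1$, and the chosen element of the cell of $y$ otherwise. There are at most $((k+1)(|\X|+1))^K$ candidates for $(\ell,S')$, and we try them all.

For general $\X$ we use the shifting technique of \cite{HM85}. For $s\in\{0,\dots,dk-1\}$, call $x$ \emph{marginal} if one of its coordinates lies in $[2s,2s+2)$ modulo $L$. Each $x$ is marginal for at most $d$ values of $s$. Choose an $s$ for which the marginal features have mass at most $1/k$, and set their mass to zero, keeping them in $\X$. Each bracket in \eqref{eq:eff} lies in $[0,1]$, so this lowers the efficiency of any classifier by an amount in $[0,1/k]$.

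Now tile $\R^d$ by a grid of half-open cubes of side $L$ with a vertex at $(2s+1,\dots,2s+1)$. If $x$ is not marginal, every feature at distance less than $1$ from $x$ lies in its cube. So the response of $x$ depends only on the classifier inside that cube, and the problem splits over the cubes. We solve each nonempty cube to within $3/k$ times its mass, and combine the classifiers. The total loss is at most $4/k\le\epsilon$.
\end{proof}

The gap in Theorem \ref{thm:hard} is an additive constant. So the second part cannot extend to unbounded dimension in polynomial time, unless $\mathrm{P}=\mathrm{NP}$.

\subsection{The Exact Optimum for Simple Cost Functions}
For $\beta\ge1$ the exact optimum comes from a linear program. For $\beta=0$ there is an explicit formula, in the spirit of \cite{PS22}. If $h>1/2$ everywhere, accepting everyone has no regret. Otherwise let $z$ be the largest feature with $h(z)\le1/2$, so that $H_0=\{x:x>z\}$. Define
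\[Z=\{y:c(z,y)\ge1\},\qquad J=\{x>z: c(x,y)\ge1\text{ for all }y\in Z\}.\]
No contestant $x\le z$ can afford a feature in $Z$. The set $J$ consists of the other contestants who cannot afford one. Note that $Z\subseteq H_0$ and $J\cap Z=\emptyset$.

\begin{theorem}\label{thm:zero}
Let $c$ be simple. If $J$ is empty, then $R^*_0=0$. Otherwise $R^*_0$ is the minimum of
\[\Psi(y,t)=\sum_{x\le z}w(x)\,(t-c(x,y))^++(1-t)\sum_{x\in J\cup\{y\}}w(x)\]
over $y\in H_0\setminus Z$ and $t\in[c(z,y),1]$. In particular, $E_0^*$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
If $J$ is empty, the indicator of $Z$ accepts exactly the contestants above $z$. So assume $J$ is nonempty.

Take any plan $(g,S)$. Let $y$ be the largest feature that is an option of some member of $J$, and let $t=g(y)$. Then $y\in H_0\setminus Z$. Since $g$ is nondecreasing, $g\le t$ on all options of members of $J$. The same holds for the options of $y$, because either $y\in S$ or $y\in J$. Each $x\le z$ has only the option $x$, and $g(x)\ge(t-c(x,y))^+$. Hence $B-V_0(g,S)\ge\Psi(y,t)$. If $t<c(z,y)$, raising $t$ to $c(z,y)$ does not increase $\Psi$, since $c(x,y)\ge c(z,y)$ for $x\le z$. By Theorem \ref{thm:charac}, $R^*_0$ is at least the stated minimum.

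Conversely, take $y\in H_0\setminus Z$ and $c(z,y)<t\le1$. Let $\ell$ be $1$ on $Z$, $t$ at $y$, and $0$ elsewhere, and consider the plan $(\hat\ell,Z\cup\{y\})$. For $x\le z$ we have $\hat\ell(x)=(t-c(x,y))^+$. Every $x\in J\cup\{y\}$ has the option $y$, since $c(x,y)\le c(z,y)<t\le\hat\ell(y)$. Every other $x>z$ has an option in $Z$. So $R^*_0\le\Psi(y,t)$, and by continuity this also holds at $t=c(z,y)$.

Finally, $\Psi$ is piecewise linear in $t$, so it suffices to try $t=1$ and the values $c(x,y)\le1$ with $x\le z$.
\end{proof}

Both ends of the interval $[0,1]$ are therefore easy. In between, the Jury discounts a qualified contestant's cost by $\beta$, while an unqualified contestant is deterred by his full cost. We use this mismatch to embed the covering problem in one dimension.

\begin{theorem}\label{thm:line}
For every fixed rational $\beta\in(0,1)$, it is NP-hard to approximate $E^*_\beta$ for simple costs to within an additive error of $\beta(1-\beta)/(40|\X|^2)$.
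\end{theorem}
\begin{proof}
Start from Proposition \ref{prop:cover}(a) with $\delta=1/4$. List $N$ and then $P$ as $x_1,\dots,x_n$, and list $F$ as $y_1,\dots,y_m$. Order the features as $x_1<\dots<x_n<y_1<\dots<y_m$. Let $h=0$ on $N$ and $h=1$ elsewhere. Spread mass $1/2$ uniformly over each of $N$ and $P$. Put
\[\kappa=\frac{1-\beta}4,\qquad\sigma=\frac{\kappa}{n(m+1)},\qquad b(x_i)=\frac12+\sigma(n-i)(m+1),\qquad e(x,y_j)=j+\one[x\not\sim y_j].\]
For $q\in N$, $p\in P$ and $y\in F$, let
\[c(q,y)=b(q)+\beta\sigma\, e(q,y),\qquad c(p,y)=b(p)+\sigma\, e(p,y).\]
These costs lie in $[1/2,1/2+\kappa]$. Every other upward move costs $\kappa$, and downward moves are free.

We check that $c$ is simple. The quantity $e(x,y_j)$ is nondecreasing in $j$ and at most $m+1$, and so $c(x_{i+1},y)\le b(x_i)\le c(x_i,y)$ for $y\in F$. It follows that $c$ is nonincreasing in its first argument and nondecreasing in its second. This gives $c(x,x'')\le c(x,x')+c(x',x'')$ except when $x<x'<x''$. In that case, either all three costs equal $\kappa$, or one step enters $F$ and the right side is at least $1/2+\kappa$.

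For a classifier $f$ and $x\in P\cup N$, define
\[M_f(x)=\max_{y\in F}\{f(y)-\beta\sigma\, e(x,y)\}.\]
With $t(y_j)=f(y_j)-\beta\sigma j$ and $t^*=\max_Ft$, this can be written as
\begin{equation}\label{eq:M}
M_f(x)=\max\big(\{t^*-\beta\sigma\}\cup\{t(y):y\sim x\}\big).
\end{equation}
We claim that for all $p\in P$ and $q\in N$,
\begin{equation}\label{eq:pair}
a(p)-\beta c(p,\Delta_f(p))-a(q)\le M_f(p)-M_f(q)+b(q)-\beta b(p).
\end{equation}
If $\Delta_f(p)\in F$, this follows from $a(p)-\beta c(p,\Delta_f(p))\le M_f(p)-\beta b(p)$ and $a(q)\ge\hat f(q)\ge M_f(q)-b(q)$. Otherwise $c(q,\Delta_f(p))\le\kappa$, so $a(q)\ge a(p)-\kappa$ and the left side is at most $\kappa$. By \eqref{eq:M} and $b(q)\ge b(p)\ge1/2$, the right side is at least $-\beta\sigma+(1-\beta)/2\ge\kappa$. This proves \eqref{eq:pair}.

Let $W=(1+\Av_Nb-\beta\Av_Pb)/2$. Averaging \eqref{eq:pair} over $p$ and $q$ gives
\[E_\beta(f)\le W+\tfrac12\big(\Av_PM_f-\Av_NM_f\big).\]
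In a no-instance, \eqref{eq:M} and Claim \ref{cl:layer} now give $E^*_\beta\le W+\beta\sigma/8$.

In a yes-instance with witness $T$, let $\ell(y_j)=3/4+\beta\sigma(j+\one[y_j\in T])$, and let $\ell=0$ outside $F$. On $F$ we have $3/4<\ell\le3/4+\kappa\le1$. Since $T$ is nonempty, \eqref{eq:M} gives
\[M_\ell(x)=3/4+\beta\sigma\cdot\one[x\text{ has a neighbor in }T].\]
Consider the plan $(\hat\ell,F)$. All costs are at most $3/4$, so $\hat\ell(q)=M_\ell(q)-b(q)$. Each $p$ lies in $H_\beta$ and has all of $F$ among its options, so its best option is worth at least $M_\ell(p)-\beta b(p)$. By Theorem \ref{thm:charac},
\[E^*_\beta\ge W+\tfrac12\beta\sigma\big(\mu_P(T)-\mu_N(T)\big)\ge W+3\beta\sigma/8.\]
The two cases differ by at least $\beta\sigma/4\ge\beta(1-\beta)/(16|\X|^2)$, which is more than twice the allowed error.
\end{proof}

In particular, the running time in the first part of Theorem \ref{thm:ptas} cannot be made polynomial in both $|\X|$ and $1/\epsilon$, unless $\mathrm{P}=\mathrm{NP}$.

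\section{Discussion}
Whether a Jury should ever invite manipulation depends on how her weight on effort compares with $\beta_0=2-1/\max h$. At or above this threshold, a classifier that nobody manipulates is optimal. Below it, she may gain by making the most qualified contestants move. In low dimension she can compute nearly all of this gain. In high dimension, no polynomial-time method has a better worst-case factor than the Lipschitz linear program, unless $\mathrm{P}=\mathrm{NP}$. Our results assume that the Jury can commit to her randomness, and that all contestants share one known cost function. We leave open the corresponding questions for subpopulations with different costs, and whether regret can be approximated to within a factor $1+\epsilon$ in low dimension.

\begin{thebibliography}{TTKSSG24}

\bibitem[ACPSY26]{ACPSY26}
I.~Anagnostides, R.~Chauhan, I.~Panageas, T.~Sandholm, and J.~Yan.
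On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

\bibitem[ALMSS98]{ALMSS98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3), 1998.

\bibitem[BG20]{BG20}
M.~Braverman and S.~Garg.
The role of randomness and noise in strategic classification. In \emph{FORC}, 2020. arXiv:2005.08377.

\bibitem[BS11]{BS11}
M.~Br\"uckner and T.~Scheffer.
Stackelberg games for adversarial prediction problems. In \emph{KDD}, 2011.

\bibitem[Fei98]{Fei98}
U.~Feige.
A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.

\bibitem[FGKP09]{FGKP09}
V.~Feldman, P.~Gopalan, S.~Khot, and A.~K. Ponnuswami.
On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM Journal on Computing}, 39(2), 2009.

\bibitem[GG25]{GG25}
J.~Geary and H.~Gouk.
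Strategic classification with randomised classifiers. arXiv:2502.01313, 2025.

\bibitem[HM85]{HM85}
D.~S. Hochbaum and W.~Maass.
Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM}, 32(1), 1985.

\bibitem[HMPW16]{HMPW16}
M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters.
Strategic classification. In \emph{ITCS}, 2016. arXiv:1506.06980.

\bibitem[KC15]{KC15}
A.~Kephart and V.~Conitzer.
Complexity of mechanism design with signaling costs. In \emph{AAMAS}, 2015.

\bibitem[KC16]{KC16}
A.~Kephart and V.~Conitzer.
The revelation principle for mechanism design with reporting costs. In \emph{EC}, 2016.

\bibitem[LQ26]{LQ26}
Y.~Li and X.~Qiu.
Allocating resources under strategic misrepresentation. arXiv:2603.04173, 2026.

\bibitem[MMDH19]{MMDH19}
S.~Milli, J.~Miller, A.~D. Dragan, and M.~Hardt.
The social cost of strategic classification. In \emph{FAT*}, 2019.

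\bibitem[PS22]{PS22}
E.~Perez-Richet and V.~Skreta.
Test design under falsification. \emph{Econometrica}, 90(3):1109--1142, 2022.

\bibitem[PS24]{PS24}
E.~Perez-Richet and V.~Skreta.
Score-based mechanisms. arXiv:2403.08031, 2024.

\bibitem[Raz98]{Raz98}
R.~Raz.
A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27(3), 1998.

\bibitem[TTKSSG24]{TTKSSG24}
S.~Tsirtsis, B.~Tabibian, M.~Khajehnejad, A.~Singla, B.~Sch\"olkopf, and M.~Gomez-Rodriguez.
Optimal decision making under strategic behavior. \emph{Management Science}, 2024.

\bibitem[WCL22]{WCL22}
J.~Wu, Y.~Chen, and Y.~Liu.
Metric-fair classifier derandomization. arXiv:2206.07826, 2022.

\end{thebibliography}
\end{document}
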